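# Two Communities under a Switching Budget: An Online Spectral Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Härdle and Tao cluster a directed time-varying network of $N$ nodes, at most $s$ of which change community between consecutive dates. We ask how weak the signal can be in the symmetric two-community case of their model, without covariates. The horizon is polynomial, and the degree accumulated over $N/s$ dates grows faster than $\log^4N$. We find an explicit threshold for the signal-to-noise ratio of one snapshot, asymptotic to $3s/N$ when $s=o(N)$. Above it, a spectral algorithm that knows $s$ and the edge density beats random guessing along every admissible membership path, at all dates after a burn-in, without look-ahead. Below it, we construct an admissible membership process on which all polynomials of degree at most $N^{1/11}$ fail, even with look-ahead. Ordinary kernel smoothing misses this threshold. Suppose that $s=o(N)$ and that snapshot degrees grow faster than $\log^4N$. Then, for every scalar kernel on at most $N^{3/2}/s$ dates, the leading singular vectors of the centered smoothed matrix are uninformative in the worst case up to $3\sqrt3/4$ times the threshold.

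## 1 Introduction

When communities move slowly, old snapshots of a network help to identify the present ones. Guo, Härdle and Tao (2021), hereafter GHT, use this idea to segment the cryptocurrency market. They allow $s$ nodes to switch between consecutive dates, smooth the regularized Laplacians over time, and bound the largest misclustering rate over all dates. Their kernel is one-sided, so that the estimated communities can be used for trading. They leave the corresponding information bound open. We study a basic form of that question: how much signal is needed to stay better than chance at every date, however the switches are chosen?

We consider two symmetric row communities and two symmetric column communities, under the growth conditions of Section 2. Let $\lambda$ be the signal-to-noise ratio of one snapshot. The answer is governed by

$$
\kappa=\sum_{h\in\mathbb Z}\Big(1-\frac{2s|h|}{N}\Big)_+^2 ,
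$$

which is asymptotic to $N/(3s)$ when $s=o(N)$. We prove three results.

First, if $\lambda\kappa$ tends to a limit above 1, a polynomial-time method beats chance along every admissible path, simultaneously at all dates after a burn-in of order $N/s$. The method is given $s$ and the edge density, and it uses no future data. It replaces the scalar kernel by a matrix-valued one.

Second, if the limit is below 1, we construct a membership process for which no polynomial of degree at most $N^{1/11}$ predicts whether two nodes share a community. The process obeys the budget with probability one, even for $s=1$. This is a lower bound for polynomials, the usual proxy for efficient algorithms. For arbitrary estimators we prove failure only when the limit is below $2/3$ and $\log N\ll s\ll N$.

Third, a better scalar kernel cannot close the gap. For $s=o(N)$, polylogarithmic snapshot degrees and bandwidth at most $N^{3/2}/s$, the leading singular vectors of the smoothed matrix can be uninformative whenever the limit is below $3\sqrt3/4$. This number comes from the sharp Young inequality. Under a further restriction on the bandwidth, the result covers the smoothed Laplacian of GHT.

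The switching budget appears in Pensky (2019), who obtains minimax rates for the connection probabilities, and in Pensky and Zhang (2019), who analyze kernel-smoothed spectral clustering. Keriven and Vaiter (2022) extend the latter analysis to sparser networks. Lin and Lei (2024) treat heterophilic networks with random switching. These clustering guarantees hold up to constant or logarithmic factors and do not locate a threshold.

Thresholds have been studied when the labels follow a specified law. Ghasemian et al. (2016) predict one for independent Markov labels, and Dall'Amico, Couillet and Tremblay (2020) design a dynamical Bethe Hessian for that model. Gong, Huang and Li (2026) obtain sharp thresholds for multilayer models with correlated labels. With $s=o(N)$ expected switches per date, the Markov prediction is $\lambda\sim2s/N$. Our example keeps low-degree polynomials from succeeding up to $3/2$ times that signal, and our algorithm shows that no admissible path requires more. We know of no earlier threshold of this kind for worst-case paths.

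Several tools are borrowed. Our matrix is modeled on the Bethe Hessian of Saade, Krzakala and Zdeborová (2014). Its analysis uses the concentration theory of Bandeira et al. (2024) and Brailovskaya and van Handel (2024), together with a Fock-space factorization of the type behind Lehner's (1999) formula. Bandeira et al. also prove related outlier transitions for static spikes and read off eigenvector overlaps from perturbations, as we do. The cumulant bound follows Schramm and Wein (2022), and sharp static bounds of that kind are due to Sohn and Wein (2025).

Section 2 gives the model and the hard example. Section 3 presents the algorithm and the lower bounds. Section 4 treats kernel smoothing, and Section 5 concludes. The appendix contains all proofs.

## 2 Construction of the Network

### 2.1 Dynamic blockmodel with a switching budget

At date $t=1,\dots,T$, the row and column memberships are $x_t,y_t\in\{\pm1\}^N$. Given the memberships, the entries

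$$
A_t(i,j)\sim\text{Bernoulli}\{p(1+\theta_t\,x_t(i)y_t(j))\},\qquad i\ne j,
$$

are independent, and $A_t(i,i)=0$. Here $0<p\le1/2$ and $0<\theta_t<1$. Define

$$
\lambda_t=\frac{Np\theta_t^2}{1-p},\qquad \tau=\frac N{2s},\qquad k(h)=\Big(1-\frac{|h|}\tau\Big)_+,\qquad\kappa=\sum_{h\in\mathbb Z}k(h)^2 .
$$

All parameters may depend on $N$, and $N\to\infty$.

**Assumption 1.** The integer $s$ satisfies $1\le s\le N/4$. Between consecutive dates, each of $x_t$ and $y_t$ changes in at most $s$ coordinates. We call such a path *admissible*.

**Assumption 2.** For a constant $C_0$, we have $T\le N^{C_0}$ and $\lambda\le\lambda_t\le C_0\lambda$ for all $t$, where $\lambda\kappa\to\Lambda\in(0,\infty)$.

**Assumption 3.** $Np\tau/\log^4N\to\infty$.

Thus $\tau\ge2$, $\kappa\asymp\tau$ and $\max_t\theta_t\to0$. No smoothness of $\theta_t$ is required. For bounded $s$, Assumption 3 allows the expected degree of a snapshot to be of order $\log^5N/N$.

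Put $Y_t(i,j)=\{A_t(i,j)-p\}/\sqrt{p(1-p)}$ for $i\ne j$, and $Y_t(i,i)=0$. Given the memberships, uniformly over $t$ and $i\neq j$,

$$
\mathsf E\,Y_t(i,j)=\sqrt{\lambda_t/N}\,x_t(i)y_t(j),\qquad \operatorname{Var}Y_t(i,j)\in[\sigma_-^2,\sigma_+^2],\qquad\sigma_\pm\to1. \tag{1}
$$

The misclustering rate is $\operatorname{err}(\hat x,x)=\frac12(1-|\langle\hat x,x\rangle|/N)$. Random guessing gives $1/2-o(1)$.

**Remark 1.** Our negative results take $\lambda_t\equiv\lambda$. The block matrix is then constant and assortative, so Assumptions 1–3 of GHT hold for every Hölder exponent. We omit covariates. In equation (5) of GHT, the static covariate means must be constant on communities at every date. With two communities, all these means therefore coincide as soon as one node leaves a community while another stays in it.

### 2.2 A hard membership process

Assumption 1 implies

$$
\langle x_u,x_v\rangle/N\ge1-|u-v|/\tau. \tag{2}
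$$

We want a process whose overlap falls at this maximal speed and then stays at zero. To get it, we randomize each node once every $\tau$ dates, at a phase hidden from the observer. Pairing the nodes enforces the budget exactly. Occasional resets remove the long memory carried by the phases.

Let $q=\lceil\log N\rceil$ and $N_q=\lceil N/(2q)\rceil$. Add fewer than $2q$ unobserved nodes, and split the nodes into *teams* $g=0,\dots,N_q-1$ of size $2q$. The teams evolve independently, starting from uniform signs. Each has its own clock, divided into epochs of $q^2$ ticks. An epoch has two parts.

1. **One reset round of $2q$ ticks.** At its $l$th tick, the $l$th node of the team flips with probability $1/2$.
2. **Then $q-2$ ordinary rounds of $q$ ticks each.** An ordered partition of the team into $q$ pairs is drawn uniformly, once per epoch. At the $l$th tick of each round, one member of the $l$th pair, chosen by a fair coin, flips.

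All draws are independent. The labels of team $g$ at date $u$ are its signs after

$$
m_g(u)=\lfloor(su+g)/N_q\rfloor+qg
$$

ticks. The offset $qg$ ensures that few teams are being reset at any date. Let $\Pi$ be the law under which $x$ and $y$ are independent copies of this process.

Since $\sum_g\lfloor(su+g)/N_q\rfloor=su$, exactly $s$ ticks occur between consecutive dates. Each tick changes at most one label. Hence $\Pi$ is supported on admissible paths.

## 3 Communities in the Network

### 3.1 Spectral clustering with a matrix-valued kernel

For a matrix $M$, write $\operatorname{sym}(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Fix a date $t$ and the window $\mathcal I_t=\{t-n+1,\dots,t\}$, where $n=\lceil W\tau\rceil$ and $W$ is a constant. The function $k$ is the normalized autocorrelation of an interval, so it is positive semidefinite. We can therefore choose unit vectors $\phi_u\in\mathbb R^n$ with

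$$
\langle\phi_u,\phi_v\rangle=k(u-v),\qquad u,v\in\mathcal I_t .
$$

Take the weights $K_u=\kappa^{-1/2}\phi_u\phi_u^\top$ for $u\in\mathcal I_t$, and $K_u=0$ otherwise. Define

$$
M=\frac1{\sqrt N}\sum_uY_u\otimes K_u,\qquad \Delta=I_{2N}\otimes\sum_uK_u^2,\qquad H(\gamma)=I+\gamma^2\Delta-\gamma\operatorname{sym}(M). \tag{3}
$$

**Algorithm 1.** The inputs are the snapshots in $\mathcal I_t$, the parameters $p,s$, and constants $W,B$.

1. Find the smallest $\hat\gamma\in\{1/N,2/N,\dots,1\}$ with $\lambda_{\min}(H(\hat\gamma))\le0$. If there is none, return arbitrary labels.
2. Compute a unit eigenvector for this smallest eigenvalue. Split it into blocks $v_1,\dots,v_{2N}\in\mathbb R^n$.
3. Set $f_i=\sqrt N\langle v_i,\phi_t\rangle$, and draw independent $U_i$ uniform on $[-1,1]$.
4. Return $\hat x_t(i)=\operatorname{sign}(f_i+BU_i)$ and $\hat y_t(i)=\operatorname{sign}(f_{N+i}+BU_{N+i})$ for $i\le N$.

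The choice of kernel comes from (2). The lifted vectors $N^{-1/2}x_u\otimes\phi_u$ have inner products at least $k(u-v)^2$ on every admissible path. A Perron–Frobenius comparison then handles all paths at once.

### 3.2 Recovery above the threshold

**Theorem 1.** *Let Assumptions 1–3 hold with $\Lambda>1$. There are constants $W,B,c>0$, depending only on $\Lambda$ and $C_0$, with the following property. For all large $N$ and every admissible path, with probability at least $1-N^{-10}$, Algorithm 1 satisfies*

$$
\max_{n\le t\le T}\ \max\{\operatorname{err}(\hat x_t,x_t),\operatorname{err}(\hat y_t,y_t)\}\le\frac12-c .
$$

### 3.3 Lower bounds

**Theorem 2.** *Let Assumptions 1–3 hold with $\lambda_t\equiv\lambda$ and $\Lambda<1$, and draw the path from $\Pi$. Let $f$ be any polynomial of degree at most $N^{1/11}$ in the entries of $A_1,\dots,A_T$. For all large $N$, every date $t$ and all $i\ne i'$,*

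$$
\mathsf E\{f-x_t(i)x_t(i')\}^2\ge1-\frac{C\log^6N}{N},
$$

*where $C$ depends only on $\Lambda$. The same holds for the column labels.*

The zero polynomial has risk 1. The polynomial $f$ may depend on all parameters and on $\Pi$, and it may use future snapshots. Thus look-ahead does not let low-degree polynomials pass the threshold that Algorithm 1 attains without it.

A standard application of information percolation gives a weaker bound that covers all estimators.

**Proposition 1.** *Let Assumptions 1–3 hold with $\lambda_t\equiv\lambda$, $\log N\ll s\ll N$ and $\Lambda<2/3$. There is a law on admissible paths under which $\mathsf E\operatorname{err}(\hat x_t,x_t)\ge1/2-o(1)$, uniformly over dates and over all estimators based on $A_1,\dots,A_T$.*

## 4 Implications for Kernel Smoothing

Let $L_u=D_{R,u}^{-1/2}A_uD_{C,u}^{-1/2}$ be the regularized Laplacian of GHT. The diagonal matrices hold the row and column degrees, each increased by the average degree. We call a pair of unit vectors $(f,g)$ *uninformative* if

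$$
\max_{t\le T}\{|\langle f,x_t\rangle|+|\langle g,y_t\rangle|\}=o(\sqrt N).
$$

**Theorem 3.** *Let Assumptions 1–3 hold with $\lambda_t\equiv\lambda$, $s=o(N)$, $Np/\log^4N\to\infty$ and*

$$
\Lambda<3\sqrt3/4 .
$$

*There is an admissible path, with all communities of size $N/2+o(N)$, that has the following property. Let $\mathcal W$ be any deterministic family of polynomially many nonzero vectors $w\in\mathbb R^T$, each with at most $N^{3/2}/s$ nonzero entries. With probability tending to one, uniformly over $w\in\mathcal W$:*

*(a) The leading singular pair of $\sum_uw_uY_u$ is uninformative.*

*(b) Suppose also that each $w$ is supported on $r+1$ dates, with $\sum_uw_u=1$ and $|w_u|\le W_{\max}/(r+1)$ for a constant $W_{\max}$. Here $r$ may depend on $w$, and $(r+1)\log^2N=o(Np)$ uniformly. Then the two leading singular pairs of $\sum_uw_uL_u$ are uninformative.*

**Remark 2.** The weights may be signed, of any order, and one-sided or two-sided. Uniformity over $\mathcal W$ covers data-driven selection from the family, including Lepski's rule. Part (b) concerns the matrix that GHT decompose when the covariate weight is zero. The theorem is about these singular vectors. It makes no claim about other functions of the smoothed matrix.

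Table 1 collects the results for slow switching.

**Table 1.** Results for $s=o(N)$, each under the conditions of its statement.

| Limit of $N\lambda/s$ | Conclusion | Source |
|---|---|---|
| below $2$ | all estimators fail | Proposition 1 |
| below $3$ | low-degree polynomials fail | Theorem 2 |
| above $3$ | Algorithm 1 succeeds on every path | Theorem 1 |
| below $9\sqrt3/4\approx3.90$ | scalar kernels give uninformative leading singular vectors | Theorem 3 |

## 5 Conclusions

In the symmetric two-community model under Assumptions 1–3, an online spectral algorithm and a low-degree lower bound meet at $\lambda\kappa=1$. The hard example randomizes nodes periodically at hidden phases. In the regime of Theorem 3, the leading singular vectors of a scalar smoother need at least $3\sqrt3/4\approx1.30$ times this signal.

We have not determined the threshold for estimators with unlimited computation. For $\log N\ll s\ll N$, our results place it between $2s/N$ and $3s/N$. More communities and degree heterogeneity also remain open.

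---

# Supplementary Appendix

Section A specifies the tuning parameters. Section B proves the main results, using three lemmas proved in Section C.

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{sp}$ for the spectrum, and $d_H$ for the Hausdorff distance. The $j$th largest singular value is $\sigma_j(\cdot)$.

## A Choice of Tuning Parameters

Choose $W$ with $\sqrt\Lambda\,(1-1/W)>1$. Then choose any constant $B\ge1/c_1$, where $c_1$ is the constant in (6) below. Algorithm 1 selects $\hat\gamma$ from the data and does not use the individual values $\lambda_t$.

## B Proof of Main Results

### B.1 Proof of Theorem 1

Fix $t\ge n$. The weights satisfy $\sum_u\|K_u\|_F^2=n/\kappa=O(1)$ and $\|K_u\|^2\le1/\kappa$. By Assumption 3, Lemma 1 applies. We use its notation $P,V,\Gamma_\alpha$.

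*(1) The noise factor is invertible.* Let $\mathcal S(F)=\sum_\alpha\Gamma_\alpha F\Gamma_\alpha$. This map preserves the semidefinite order, and $(V^m)^*V^m=\mathcal S^m(I)$. For an $n\times n$ matrix $E\succeq0$,

$$
\mathcal S(I_{2N}\otimes E)\preceq\sigma_+^2\,I_{2N}\otimes\sum_uK_uEK_u .
$$

Our weights satisfy

$$
K_u\Big(\sum_vK_v^2\Big)K_u=\frac1\kappa\sum_{v\in\mathcal I_t}k(u-v)^2\,K_u^2\preceq K_u^2 .
$$

Hence $\mathcal S(I)\preceq\sigma_+^2\Delta$ and $\mathcal S(\Delta)\preceq\sigma_+^2\Delta$. It follows that $\|V^m\|\le C\sigma_+^m$.

Fix $\gamma_0<1$. Since $\sigma_+\to1$, the Neumann series shows that $1-\gamma V$ and its inverse are uniformly bounded for $\gamma\le\gamma_0$. Congruence by such an operator multiplies the bottom of the spectrum by a factor between $c$ and $C$. Lemma 1 therefore gives

$$
\lambda_{\min}(H(\gamma)+Q)=\vartheta\,\lambda_{\min}(I-\gamma P+Q)+o(1),\qquad\vartheta\in[c,C]. \tag{4}
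$$

Let $e=(N^{-1/2}x_t\otimes\phi_t,\,0)$. By a union bound, with probability at least $1-N^{-11}$, relation (4) holds for all dates, all grid points $\gamma\le\gamma_0$, and $Q\in\{0,\gamma ee^\top\}$. We work on this event.

*(2) The eigenvector sees the current labels.* Put $\nu=\lambda_{\max}(P)$. By Lemma 2, $1+c\le\nu\le C$. Choose $\gamma_0<1$ so that $\gamma_0\nu$ stays bounded away from 1 from above. Then (4) with $Q=0$ shows that $\hat\gamma$ exists and

$$
\hat\gamma\le\gamma_0,\qquad\hat\gamma\nu=1+o(1). \tag{5}
$$

Lemma 2 also gives $\lambda_{\max}(P-ee^\top)\le\nu-c$. By (4) and (5),

$$
\lambda_{\min}(H(\hat\gamma)+\hat\gamma ee^\top)\ge c .
$$

The eigenvector $v$ of Algorithm 1 satisfies $v^\top H(\hat\gamma)v\le0$. Consequently, for a constant $c_1>0$,

$$
\Big|\frac1N\sum_{i\le N}x_t(i)f_i\Big|=|\langle v,e\rangle|\ge c_1,\qquad\text{while}\qquad\sum_{i\le N}f_i^2\le N. \tag{6}
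$$

*(3) Rounding.* Given the data, the mean of $\hat x_t(i)$ is $f_i/B$ clipped to $[-1,1]$. Since $(|f_i|-B)_+\le f_i^2/(4B)$, the conditional mean of $\langle\hat x_t,x_t\rangle/N$ has absolute value at least

$$
\frac1B\Big(c_1-\frac1{4B}\Big)\ge\frac{3c_1}{4B}.
$$

Hoeffding's inequality and a union bound over dates finish the proof for the rows. The argument for the columns is identical. ∎

### B.2 Proof of Theorem 2

Write $\Theta=x_t(i)x_t(i')$, $\mu=\sqrt{\lambda/N}$ and $D=\lfloor N^{1/11}\rfloor$. For a triple $\alpha=(u,a,b)$ with $a\ne b$, put $Y_\alpha=Y_u(a,b)$ and $z_\alpha=x_u(a)y_u(b)$. For a set $\beta$ of triples, let $c_\beta$ be the joint cumulant of $\Theta$ and $(z_\alpha)_{\alpha\in\beta}$. In particular, $c_\emptyset=0$.

*(1) Reduction to cumulants.* The observations are binary, so we may take $f$ multilinear in $Y$. Then

$$
f(Y)=\sum_\beta\partial_\beta f(\mu z)\prod_{\alpha\in\beta}(Y_\alpha-\mu z_\alpha).
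$$

Given the labels, the products are orthogonal. By (1) and Jensen's inequality,

$$
\mathsf Ef^2\ge\sum_\beta\sigma_-^{2|\beta|}\{\mathsf E\,\partial_\beta f(\mu z)\}^2 .
$$

Write $z^\beta=\prod_{\alpha\in\beta}z_\alpha$. The moment–cumulant formula gives $\mathsf E[\Theta z^{\beta'}]=\sum_{\beta\subseteq\beta'}c_\beta\,\mathsf Ez^{\beta'\setminus\beta}$. Hence

$$
\mathsf E[\Theta f(Y)]=\mathsf E[\Theta f(\mu z)]=\sum_{|\beta|\le D}\mu^{|\beta|}c_\beta\,\mathsf E\,\partial_\beta f(\mu z).
$$

By Cauchy–Schwarz, $(\mathsf E\,\Theta f)^2\le\Xi\,\mathsf Ef^2$, where

$$
\Xi=\sum_{m=1}^D(\mu/\sigma_-)^{2m}\sum_{|\beta|=m}c_\beta^2 . \tag{7}
$$

Thus $\mathsf E(f-\Theta)^2\ge1-\Xi$, and it remains to bound $\Xi$.

*(2) Nonzero cumulants are circuits.* Regard the row copy and the column copy of a node as distinct *sites*, belonging to distinct teams. Each triple is a dated edge from a row site to a column site. Add a root edge with date $t$ between the row sites $i$ and $i'$. Suppose that $|\beta|=m$ and $c_\beta\ne0$. Then:

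- Every site has even degree, by the sign symmetry in Lemma 3(i).
- The multigraph induced on the teams is connected, because a cumulant vanishes when its arguments split into two independent families.
- Every date is within $mR$ of $t$, by the same fact and Lemma 3(ii).

The multigraph on teams therefore has an Euler circuit that begins with the root edge, traversed from $i$ to $i'$. Fix one. List its edges as $\alpha_0,\alpha_1,\dots,\alpha_m$, with dates $u_0=t,u_1,\dots,u_m$, and put $\alpha_{m+1}=\alpha_0$, $u_{m+1}=t$. This list determines $\beta$.

For $0\le l\le m$, *visit* $l$ is the passage through a team between $\alpha_l$ and $\alpha_{l+1}$. The parity of $l$ determines whether this is a row team or a column team. Call a visit *simple* if its team is visited only once. Let $j$ be the number of other visits, so that $j=0$ or $j\ge2$. At a simple visit $l$, both edges meet the same site $i_l$, because degrees are even.

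Expand the cumulant over partitions $\pi$ of the edges, with $z_{\alpha_0}=\Theta$:

$$
c_\beta=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\mathcal B\in\pi}\mathsf E\,z^{\mathcal B}.
$$

A partition that separates the two edges of a simple visit contributes zero. In every other term, independence of the teams lets us factor out the covariance $\rho_{i_l}(u_l,u_{l+1})$ of Lemma 3 at each simple visit. These terms correspond to partitions of the $\max(j,1)$ arcs into which the nonsimple visits cut the circuit. The sum of $(|\pi|-1)!$ over such partitions is at most $j^j$, with $0^0=1$. All remaining moments have modulus at most 1. Therefore

$$
c_\beta^2\le j^{2j}\prod_{l\text{ simple}}\rho_{i_l}(u_l,u_{l+1})^2 . \tag{8}
$$

*(3) Counting circuits.* By Lemma 3(iii), there is $\kappa'=(1+o(1))\kappa$ with

$$
\sum_v\sum_{a\le N}\rho_a(u,v)^2\le N\kappa'\qquad\text{for every }u.
$$

Fix $m$ and $j$. There are at most $(m+1)^{2j}$ ways to say which visits are nonsimple and which of them share a team. Each of their teams has at most $N$ choices, except that the team of visit 0 is fixed. Given the teams, the sites at the nonsimple visits have at most $(2q)^{2j}$ choices.

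Now sum the product in (8) over the remaining sites and over $u_m,u_{m-1},\dots,u_1$, in that order. The terms are nonnegative, so we may drop all distinctness constraints.

- Visit $m$ has no free date. If it is simple, its site is fixed and its factor is at most 1.
- A simple visit $l\in\{1,\dots,m-1\}$ contributes at most $N\kappa'$, from the sum over $i_l$ and $u_{l+1}$.
- A simple visit 0 has a fixed site and contributes at most $10\tau+1\le C\kappa'$.
- A nonsimple visit $l\le m-1$ contributes at most $2mR+1\le Cmq\kappa'$ choices of $u_{l+1}$.

If $j=0$, the total power of $N$ is $m-1$. If $j\ge2$, at most $m+1-j/2$ teams are visited and one of them is fixed, so the power is at most $m-j/2$. Using $j\le m+1$, we obtain

$$
\sum_{|\beta|=m}c_\beta^2\le C(N\kappa')^m\bigg[\frac1N+\sum_{j\ge2}\Big\{\frac{C(m+1)^5q^3}{\sqrt N}\Big\}^j\bigg].
$$

For $m\le D$, the ratio in braces is at most $1/2$. Moreover, $N\mu^2\kappa'/\sigma_-^2\to\Lambda<1$. Substituting in (7) gives

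$$
\Xi\le\frac{Cq^6}N\sum_{m\ge1}(m+1)^{10}\Big(\frac{1+\Lambda}2\Big)^m\le\frac{C\log^6N}N .
$$

The column case is symmetric. ∎

### B.3 Proof of Proposition 1

Since $\lambda\sim3\Lambda s/N$ and $3\Lambda<2$, we can choose $b_0\in(3\Lambda,2)$. Put $b=\lfloor b_0s\rfloor$. Start from uniform labels. At each date, give fresh uniform labels to the next $b$ nodes in cyclic order, independently for rows and columns. The number of switches is $\text{Binomial}(b,1/2)$. Hence the path is admissible with probability at least $1-2Te^{-cs}=1-o(1)$.

Treat the initial and fresh labels as independent variables. Each entry of $A$ depends on two of them. Each variable enters at most $N\lceil N/b\rceil$ entries.

We use Theorem 2 of Polyanskiy and Wu (2020). Retain each observation independently, with probability equal to the Kullback–Leibler contraction coefficient of its channel. Then the mutual information of two binary variables, conditional on all observations, is at most $\log2$ times the probability that retained observations connect them.

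For outputs $\text{Bernoulli}(a)$ and $\text{Bernoulli}(a')$, the coefficient is $\{\sqrt{a(1-a')}-\sqrt{a'(1-a)}\}^2$. Here it equals $(1+o(1))\lambda/N$. A retained component is thus dominated by a branching process with mean $3\Lambda/b_0+o(1)<1$, and its expected size is $O(1)$.

Let $m_{ij}=\mathsf E[x_t(i)x_t(j)\mid A]$. Negating all row and column labels preserves the likelihood, so each label is conditionally uniform. Pinsker's inequality gives

$$
\sum_{i,j}\mathsf E\,m_{ij}^2\le2\sum_{i,j}I(x_t(i);x_t(j)\mid A)=O(N).
$$

For any estimator, it follows that $\mathsf E\langle\hat x_t,x_t\rangle^2\le\sum_{i,j}\mathsf E|m_{ij}|=O(N^{3/2})$. Conditioning the prior on admissibility changes the expected error by $o(1)$. ∎

### B.4 Proof of Theorem 3

*(1) The path.* Write $\bar x_u=x_u/\sqrt N$ and $\bar y_u=y_u/\sqrt N$. Apply Hoeffding's inequality to the independent teams under $\Pi$, with a union bound over pairs of dates. By Lemma 3, some admissible path has all communities of size $N/2+o(N)$ and satisfies

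$$
|\langle\bar x_u,\bar x_v\rangle|\le k(u-v)+\frac Cq\mathbf 1\{|u-v|<5\tau\}+\frac{C\log N}{\sqrt N} \tag{9}
$$

for all $u,v$, and likewise for $y$. Fix this path.

Rescale $w$ so that $\|w\|_2=1$, and let $S$ be its support. Lemma 1 applies with $n=1$ and $K_u=w_u$. In this case

$$
H(1)=2I-\operatorname{sym}(M),\qquad P=\sqrt\lambda\,\operatorname{sym}\Big(\sum_uw_u\bar x_u\bar y_u^\top\Big).
$$

We use the lemma polynomially many times, so all its conclusions below hold simultaneously with probability tending to one.

*(2) Every kernel leaves the signal subcritical.* For unit vectors $f,g$, Hölder's inequality gives

$$
\sum_uw_u\langle f,\bar x_u\rangle\langle g,\bar y_u\rangle\le\Big(\sum_{u\in S}\langle f,\bar x_u\rangle^4\Big)^{1/4}\Big(\sum_{u\in S}\langle g,\bar y_u\rangle^4\Big)^{1/4}.
$$

By duality, with $h$ ranging over vectors supported on $S$,

$$
\Big(\sum_{u\in S}\langle f,\bar x_u\rangle^4\Big)^{1/2}\le\sup_{\|h\|_{4/3}=1}\sum_{u,v}h_uh_v\langle\bar x_u,\bar x_v\rangle . \tag{10}
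$$

We insert (9) into (10). The second term of (9) contributes $O(\sqrt\tau/q)$, by Young's inequality on $\mathbb Z$. The third contributes $O(\sqrt\tau N^{-1/4}\log N)$, because $\|h\|_1^2\le|S|^{1/2}$ and $|S|\le2\tau\sqrt N$. Both are $o(\sqrt\kappa)$.

For the first term we use the sharp Young inequality on $\mathbb R$ (Beckner, 1975; Brascamp and Lieb, 1976):

$$
\iint F(a)G(a-b)F(b)\,da\,db\le2\cdot3^{-3/4}\,\|F\|_{4/3}^2\|G\|_2 .
$$

Take $F=|h_u|$ on $[u,u+1)$ and $G(a)=\{1-(|a|-1)/\tau\}_+$. The left side dominates $\sum|h_u||h_v|k(u-v)$. Since $\tau\to\infty$,

$$
\|G\|_2^2=\tfrac23\tau(1+1/\tau)^3=(1+o(1))\kappa .
$$

So (10) is at most $(2\cdot3^{-3/4}+o(1))\sqrt\kappa$, and the same holds for $y$. We conclude that

$$
\|P\|^2\le\frac{4\Lambda}{3\sqrt3}+o(1).
$$

In particular, $\|P\|\le1-c_2$ for a constant $c_2>0$.

*(3) Part (a).* Let $e$ be $(\bar x_t,0)$ or $(0,\bar y_t)$, and take $Q=-c_2ee^\top$. Then $I-P+Q\succeq0$, so Lemma 1 gives $\lambda_{\min}(H(1)+Q)\ge-o(1)$. Testing against $v=(f,g)/\sqrt2$ gives

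$$
c_2\langle v,e\rangle^2\le2-f^\top Mg+o(1). \tag{11}
$$

Thus every unit pair with $f^\top Mg\ge2-o(1)$ is uninformative.

We next show that $\sigma_j(M)\ge2-o(1)$ for each fixed $j$. Let $\xi$ be a unit vector at the vacuum level of the Fock space. The vectors $V^l\xi$ lie at different levels, so they are orthogonal. Also $V^*V=1+o(1)$ and $PV=o(1)$. For fixed $J$ and real $\varphi$, put $\eta=\sum_{l=1}^J\exp(\mathrm il\varphi)V^l\xi$. Then

$$
\|\eta\|=\sqrt J+o(1),\qquad\|(P+V+V^*-2\cos\varphi)\eta\|\le4+o(1),
$$

because only four boundary terms remain. Since $J$ is arbitrary, every point of $[-2,2]$ is within $o(1)$ of $\operatorname{sp}(P+V+V^*)$. Moreover,

$$
(1-V)^*(I-P)(1-V)=2-P-V-V^*+o(1).
$$

By Lemma 1, every point of $[-2,2]$ is therefore within $o(1)$ of $\operatorname{sp}(\operatorname{sym}M)$. This proves the claim, and (11) gives part (a).

*(4) Part (b).* We have $\theta_u=O((Np)^{-1/2})$. By Bernstein's inequality, all degrees are $Np\{1+O(\zeta)\}$ with probability tending to one, where $\zeta=\{\log N/(Np)\}^{1/2}$. Write

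$$
\sqrt{2Np}\,D_{R,u}^{-1/2}=\operatorname{diag}(\mathbf 1+a_u),\qquad\sqrt{2Np}\,D_{C,u}^{-1/2}=\operatorname{diag}(\mathbf 1+b_u),
$$

where the entries of $a_u,b_u$ are $O(\zeta)$. Lemma 1 with a single weight gives $\|Y_u\|=O(\sqrt N)$. With $\chi_0=\{Np/(1-p)\}^{1/2}$, we get

$$
2\chi_0L_u=\frac{Y_u}{\sqrt N}+\frac{\chi_0}N(\mathbf 1+a_u)(\mathbf 1+b_u)^\top+O(\zeta)
$$

in operator norm.

Put $\bar w=\sum_uw_u$. After our rescaling, $1\le\|w\|_1\le\min\{W_{\max}\bar w,\sqrt{r+1}\}$. Let $\bar a=\sum_uw_ua_u/\bar w$, and define $\bar b$ in the same way. Their entries are $O(\zeta)$, and

$$
\sum_uw_u(\mathbf 1+a_u)(\mathbf 1+b_u)^\top=\bar w(\mathbf 1+\bar a)(\mathbf 1+\bar b)^\top+O(\|w\|_1N\zeta^2).
$$

The bandwidth condition gives $\|w\|_1(\zeta+\chi_0\zeta^2)=o(1)$. Hence

$$
\widehat S:=2\chi_0\sum_uw_uL_u=M+\chi\,e_1e_2^\top+o(1),
$$

where $\chi\to\infty$ and the unit vectors $e_1,e_2$ are within $o(1)$ of $\mathbf 1/\sqrt N$.

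Since $\|M\|=O(1)$, the leading singular pair is within $o(1)$ of $\pm(e_1,e_2)$. It is uninformative because the communities are balanced.

Let $(f,g)$ be the second pair. Weyl's inequalities give

$$
2-o(1)\le\sigma_3(M)-o(1)\le\sigma_2(\widehat S)\le\|M\|+o(1).
$$

The equations $\widehat Sg=\sigma_2(\widehat S)f$ and $\widehat S^\top f=\sigma_2(\widehat S)g$ then show that $\langle e_1,f\rangle$ and $\langle e_2,g\rangle$ are $O(1/\chi)$. Consequently $f^\top Mg=\sigma_2(\widehat S)-o(1)\ge2-o(1)$, and (11) applies. ∎

## C Technical Lemmas

Index the observations by $\alpha=(u,i,j)$, $i\ne j$. Let $\ell_\alpha$ be the creation operators on the full Fock space over this index set. They satisfy $\ell_\alpha^*\ell_{\alpha'}=\mathbf 1\{\alpha=\alpha'\}$, and the operators $\ell_\alpha+\ell_\alpha^*$ form a free semicircular family. We identify a matrix $F$ with $F\otimes1$.

**Lemma 1.** *Let Assumptions 1–3 hold and fix a path. Let $K_u$ be deterministic symmetric $n\times n$ matrices, $n\le N^2$, of which at most $N^{3/2}/s$ are nonzero. Suppose that*

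$$
\sum_u\|K_u\|_F^2=O(1),\qquad\max_u\|K_u\|^2\log^4N=o(Np).
$$

*Define $M,\Delta,H$ by (3), and put*

$$
P=\operatorname{sym}\Big(\sum_u\frac{\sqrt{\lambda_u}}Nx_uy_u^\top\otimes K_u\Big),\qquad
\Gamma_\alpha=\sqrt{\frac{\operatorname{Var}Y_\alpha}N}\operatorname{sym}(E_{ij}\otimes K_u),\qquad V=\sum_\alpha\Gamma_\alpha\otimes\ell_\alpha ,
$$

*where $E_{ij}$ is a matrix unit. Then $\|V^*V-\Delta\|=o(1)$ and $\|PV\|=o(1)$.*

*Moreover, fix a constant $b$. Let $\gamma\in[0,1]$ and the symmetric matrix $Q$ be deterministic, with $\|Q\|_F=O(1)$. With probability at least $1-N^{-b}$,*

$$
d_H\Big(\operatorname{sp}\{H(\gamma)+Q\},\ \operatorname{sp}\{(1-\gamma V)^*(I-\gamma P+Q)(1-\gamma V)\}\Big)=o(1).
$$

*The error terms are uniform over paths, over $\gamma$, and over $K_u,Q$ obeying the stated bounds.*

*Proof.* We use Theorems 2.2 and 2.4 of Bandeira et al. (2024). The second is due to Brailovskaya and van Handel (2024). Together they give the following statement. Let $Z=Z_0+\sum\xi_\alpha\Gamma_\alpha$ be a symmetric $d\times d$ matrix, with $Z_0$ deterministic. Suppose that the $\xi_\alpha$ are independent and centered, have variance one, and satisfy $\|\xi_\alpha\Gamma_\alpha\|\le R_0$. Put

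$$
\varsigma^2=\Big\|\sum_\alpha\Gamma_\alpha^2\Big\|,\qquad\upsilon^2=\sup_{\|F\|_F=1}\sum_\alpha|\operatorname{tr}\Gamma_\alpha F|^2 .
$$

Then, for $z\ge0$, with probability at least $1-(d+1)e^{-z}$,

$$
d_H\big(\operatorname{sp}Z,\operatorname{sp}(Z_0+V+V^*)\big)\le C\big\{(\upsilon\varsigma)^{1/2}(\log d)^{3/4}+\upsilon z^{1/2}+R_0^{1/3}\varsigma^{2/3}z^{2/3}+R_0z\big\}. \tag{12}
$$

In our setting, (1) gives $V^*V=\sum\Gamma_\alpha^2=\Delta+o(1)$, so $\varsigma=O(1)$. Different pairs $(i,j)$ occupy disjoint blocks. Cauchy–Schwarz within each block gives

$$
\upsilon^2\le\frac CN\sum_u\|K_u\|_F^2=O(1/N).
$$

Finally, $R_0\le C\max_u\|K_u\|/\sqrt{Np}=o(\log^{-2}N)$. Hence (12) is $o(1)$ when $z$ is any constant multiple of $\log N$. The same is true after multiplying the coefficients by $-\gamma$.

Next, $\sum_u\sqrt{\lambda_u}\|K_u\|_F\le C(\lambda N^{3/2}/s)^{1/2}=O(N^{1/4})$. Therefore $\|P\|_F=O(N^{1/4})$. The matrices $P$ and $\mathsf E\operatorname{sym}(M)$ differ only through the terms $i=j$, so their difference has norm $O(N^{-3/4})$. Put $F=Q-\gamma P$. We have shown that, with the required probability, the spectrum of $H(\gamma)+Q$ is within $o(1)$ of that of

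$$
1+\gamma^2V^*V-\gamma(V+V^*)+F=(1-\gamma V)^*(1-\gamma V)+F .
$$

It remains to move $F$ inside the product. Let $F_l$ be the columns of $F$. For any unit vector $a$,

$$
\sum_\alpha\|F\Gamma_\alpha a\|^2=\sum_l\sum_\alpha|\langle F_l,\Gamma_\alpha a\rangle|^2\le\upsilon^2\|F\|_F^2=O(N^{-1/2}).
$$

Thus $\|FV\|^2=\|\sum_\alpha\Gamma_\alpha F^2\Gamma_\alpha\|=o(1)$. The same calculation gives $\|PV\|=o(1)$. Since $\|V\|=O(1)$, we conclude that $(1-\gamma V)^*F(1-\gamma V)=F+o(1)$. ∎

**Lemma 2.** *Under the conditions of Theorem 1, take the weights of Section 3.1 and $W$ as in Section A. Let $\nu=\lambda_{\max}(P)$. Let $e$ be $(N^{-1/2}x_t\otimes\phi_t,0)$ or $(0,N^{-1/2}y_t\otimes\phi_t)$. Uniformly over admissible paths and dates $t\ge n$,*

$$
1+c\le\nu\le C,\qquad\lambda_{\max}(P-ee^\top)\le\nu-c .
$$

*Proof.* Let $\Phi_x$ have columns $(\lambda_u/\lambda)^{1/4}N^{-1/2}x_u\otimes\phi_u$ for $u\in\mathcal I_t$. Define $\Phi_y$ in the same way. Then

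$$
P=\sqrt{\lambda/\kappa}\,\operatorname{sym}(\Phi_x\Phi_y^\top).
$$

By (2), the Gram matrices $G_x=\Phi_x^\top\Phi_x$ and $G_y=\Phi_y^\top\Phi_y$ satisfy

$$
k(u-v)^2\le G_x(u,v),\,G_y(u,v)\le Ck(u-v). \tag{13}
$$

The nonzero squared singular values of $\Phi_x\Phi_y^\top$ are the nonzero eigenvalues of $G_xG_y$.

*(1) Size of $\nu$.* The spectral radius is monotone in nonnegative entries. Hence $\sigma_1:=\sigma_1(\Phi_x\Phi_y^\top)$ is at least the top eigenvalue of the matrix $(k(u-v)^2)_{u,v\in\mathcal I_t}$. Testing that matrix against the constant vector gives $\sigma_1\ge\kappa(1-1/W)$. Thus

$$
\nu\ge\sqrt{\lambda\kappa}\,(1-1/W)\ge1+c .
$$

The row sums in (13) are $O(\tau)$, so $\|G_x\|,\|G_y\|\le C\tau$ and $\nu\le C$.

*(2) Spectral gap.* Split the window into $O(W)$ consecutive blocks, each with at least $c\tau$ dates, so that dates in equal or adjacent blocks differ by at most $\tau/2$. For bounded $\tau$, singletons suffice, since $\tau\ge2$. Between such dates, both Gram matrices have entries at least $1/4$.

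Take a constant $m$ larger than the number of blocks. Any two dates are joined by at least $(c\tau)^{2m-1}$ walks of $2m$ such steps. Together with the upper bound in (13), this shows that all entries of $(G_xG_y)^m$ lie between $c\tau^{2m-1}$ and $C\tau^{2m-1}$.

We now use the inequality of Hopf (1963). If a matrix has entries in $[a,b]$ with $a>0$, then each eigenvalue other than its Perron root has modulus at most $(b-a)/(b+a)$ times that root. It follows that $\nu$ is a simple eigenvalue of $P$, and that all others are at most $\nu-c$. The entry bounds also show that any two coordinates of the Perron vector of $G_xG_y$ have ratio at most $C$.

*(3) Weight of the last date.* Let $f$ be the leading unit left singular vector of $\Phi_x\Phi_y^\top$, and put $h=\Phi_x^\top f$. Then $G_xG_yh=\sigma_1^2h$, so $h$ is a multiple of the Perron vector. Also $\|\Phi_yh\|=\sigma_1$, which gives $\|h\|^2\ge\sigma_1^2/\|G_y\|\ge c\tau$. The vector $h$ has $n=O(\tau)$ comparable coordinates, so $|h(t)|\ge c$.

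The same argument applies to the right singular vector. Hence the top unit eigenvector $\xi$ of $P$ satisfies $|\langle\xi,e\rangle|\ge c$ for both choices of $e$.

Finally, write a unit vector as $z=a\xi+z_\perp$, with $z_\perp\perp\xi$. Then

$$
\nu-z^\top Pz\ge c\|z_\perp\|^2,\qquad|\langle z,e\rangle|\ge c|a|-\|z_\perp\| .
$$

If $\|z_\perp\|$ is below a small constant, the second quantity is bounded away from zero. Otherwise the first is. In both cases $z^\top(P-ee^\top)z\le\nu-c$. ∎

**Lemma 3.** *Under $\Pi$, put $\rho_i(u,v)=\mathsf E\,x_u(i)x_v(i)$ and $R=\lceil3q\tau\rceil$.*

*(i) Negating the whole path of any one node preserves the law of $x$.*

*(ii) For every $u$, the labels at dates at most $u$ are independent of those at dates at least $u+R$.*

*(iii) We have $0\le\rho_i(u,v)\le1$, and $\rho_i(u,v)=0$ when $|u-v|\ge5\tau$. For $a\in\{1,2\}$, uniformly in $u,v$,*

$$
\frac1N\sum_{i\le N}\rho_i(u,v)^a=k(u-v)^a+O(1/q).
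$$

*Proof.* Part (i) holds because the initial signs are uniform and independent of the flips.

Over $h$ dates, the clock of a team advances by an amount within 1 of

$$
\frac{sh}{N_q}=\frac{qh}\tau\{1+O(q/N)\}. \tag{14}
$$

Over $R$ dates it advances by at least $2q^2$ ticks, which include a complete reset round. The signs after that round are uniform and independent of everything before it. All later pairings and coins are fresh. This proves (ii).

Say that a tick *involves* node $i$ if it is a reset tick of $i$ or an ordinary tick of the pair containing $i$. Given the pairings, each such tick multiplies the label of $i$ by an independent uniform sign. Hence $\rho_i(u,v)$ is the probability that no tick between the two dates involves $i$. Any $4q$ consecutive ticks contain a complete round, and every round involves every node. By (14), $\rho_i(u,v)=0$ for $|u-v|\ge5\tau$.

Call a team *quiet* at date $u$ if no reset tick lies within $q$ ticks of its clock value $m_g(u)$. As $g$ varies, the floor term in $m_g(u)$ takes at most two adjacent values. The offset $qg$ runs cyclically through the $q$ multiples of $q$ modulo $q^2$. Only $O(q)$ residues modulo $q^2$ are within $q$ of a reset tick. Thus all but $O(N/q)$ nodes belong to quiet teams.

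In a quiet team, the next $q$ ticks involve each pair exactly once, and so do the previous $q$ ticks. The position of the pair containing $i$ is uniform. Therefore

$$
\rho_i(u,v)=\Big(1-\frac{|m_g(u)-m_g(v)|}q\Big)_+=k(u-v)+O(1/q),
$$

by (14). Averaging over the nodes proves (iii). ∎
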